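# A short proof of the nesting criterion for simulating conditionally specified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler whose updates condition on only some of the variables can have the wrong stationary distribution. For models in which each variable is conditioned on at least those updated earlier in the sweep, Kuo and Wang (2018) identified nesting of the remaining conditioning sets as the criterion for a correct scan. We give a short proof for positive densities of nonconstant discrete or continuous variables: the scan is correct for every such density if and only if the sets are nested. Sufficiency follows by tracking one marginal distribution. For necessity, a single formula involving three variables gives a target that the sampler misses after every sweep, from every starting point. Necessity cannot hold for each density separately, but we show that the exceptions are rare.

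*AMS subject classifications:* primary 65C05; secondary 60J22

*Keywords:* Dependence network; Non-full conditional specification; Partially collapsed Gibbs sampler; Valid scan order

## 1. Introduction

A multivariate model is often assembled from separate regressions, one for each variable. The dependence networks of Heckerman et al. [4] are built in this way, as are many imputation procedures. The natural way to simulate such a model is Gibbs sampling (GS), which visits the variables in turn and redraws each from its own regression.

When some regressions omit predictors, the order of the visits matters. Consider $f(x_1|x_2,x_3)$, $f(x_2|x_1,x_3)$ and $f(x_3)$, used in the order $x_3\to x_2\to x_1$. The new $x_3$ is drawn without regard to $x_1$, yet the next update treats $(x_1,x_3)$ as a draw from $f$. Van Dyk and Park [9] construct correct samplers with reduced conditioning by marginalizing, permuting and trimming the steps of an ordinary Gibbs sampler. Van Dyk and Jiao [8] and Jin and Hobert [5] show in particular cases how reordering the steps changes the stationary law.

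Let $f$ be a joint probability density (JPD) of $x=(x_1,\dots,x_d)$. For a set $S$ of indices, write $x_S$ for the subvector and $f_S$ for its marginal density. Given sets $B_i\subseteq\{1,\dots,i-1\}$, put

$$C_i=B_i\cup\{i+1,\dots,d\},\qquad \mathcal M(f)=\{f(x_i|x_{C_i}): i=1,\dots,d\}.$$

*Step $i$* replaces the $i$th coordinate by a draw from $f(x_i|x_{C_i})$, evaluated at the current state. A *sweep* performs steps $d,d-1,\dots,1$. The main theorem of Kuo and Wang [6, Theorem 2] says that GS in this order is correct exactly when the $B_i$ are nested. A proof has to settle two points.

(i) Sufficiency: why does nesting preserve every positive JPD?

(ii) Necessity: why can the other updates not always repair a failure of nesting?

The purpose of this note is to settle both without integrating the transition kernel or constructing an auxiliary sampler. The argument for (i) is the general form of a check that van Dyk and Jiao [8, Section 2.2] make for one sampler, and we claim no novelty for the idea. Our contribution is the argument for (ii). It uses the observation in [8] that a reduced step creates independence absent from the target. We choose the target so that this independence biases a *single coordinate*. Since each coordinate is updated once per sweep, no later step can remove the bias. Two consecutive steps therefore decide the matter, whatever the dimension and the other conditioning sets.

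The text of [6] available to us announces the nesting condition but ends partway through the statement of its Theorem 2. We therefore state the theorem in full with explicit quantifiers, and we make no line-by-line comparison with the original proof. No result of [6] is used.

Section 2 contains the theorem, its proof and two examples. Section 3 applies the construction to individual targets and to arbitrary scan orders.

## 2. Nested conditioning sets and correct scans

Each $x_r$ ranges over a countable set or a Borel subset of a Euclidean space, with a $\sigma$-finite reference measure. As in [6], we assume Besag's positivity condition [1], so the JPD is positive on the product of these ranges. Replacing each reference measure by an equivalent one, we may take it to be a probability measure $\mu_r$. Let $\mathcal P$ be the set of positive densities with respect to $\mu=\mu_1\otimes\cdots\otimes\mu_d$. We use positive versions of the conditional densities.

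We also assume that no variable is constant. For each $r$ we can then fix a set $A_r$ with $0<\mu_r(A_r)<1$ and define

$$u_r=\mathbf 1_{A_r}-\mu_r(A_r).$$

The function $u_r$ takes two values, has mean zero under $\mu_r$, and satisfies $0<|u_r|<1$.

For every $f\in\mathcal P$, the model $\mathcal M(f)$ is compatible by construction, and it determines $f$ by the result of Gelman and Speed [3]. Thus every $f\in\mathcal P$ meets the compatibility and sufficiency hypotheses of [6].

To pass from stationarity to convergence we quote a standard fact; see Tierney [7, Theorem 1 and Corollary 1], or Forré [2, Theorem B] for this formulation.

**Theorem 1.** *If a Markov chain has a positive, jointly measurable transition density with respect to $\mu$ and a stationary density $f\in\mathcal P$, then its law converges to $f$ in total variation from every initial distribution.*

The following example contains the whole idea of the necessity proof.

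**Example 1.** Take $d=3$, $B_2=\{1\}$ and $B_3=\emptyset$, as in the Introduction, with the following probabilities.

| $(x_1,x_2,x_3)$ | (0,0,0) | (1,0,0) | (0,1,0) | (1,1,0) | (0,0,1) | (1,0,1) | (0,1,1) | (1,1,1) |
|---|---|---|---|---|---|---|---|---|
| Probability | 4/32 | 4/32 | 5/32 | 3/32 | 4/32 | 4/32 | 3/32 | 5/32 |

Step 3 tosses a fair coin, so afterwards $X_3=X_1$ with probability $1/2$. Step 2 sets $X_2=1$ with probability $5/9$ if $X_3=X_1$, and with probability $3/7$ otherwise. Every sweep therefore ends with $\Pr(X_2=1)=(5/9+3/7)/2=31/63$, whereas the target value is $1/2$. □

**Theorem 2.** *Under the assumptions above, the following are equivalent for GS in the order $x_d\to\cdots\to x_1$.*

*(a) $B_1\subseteq B_2\subseteq\cdots\subseteq B_d$.*

*(b) For every $f\in\mathcal P$, the sweep based on $\mathcal M(f)$ has $f$ as a stationary density.*

*(c) For every $f\in\mathcal P$ and every initial distribution, the law after $n$ sweeps converges to $f$ in total variation.*

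**Proof.** *Sufficiency.* Assume (a), which says that $C_{i-1}\subseteq C_i\cup\{i\}$ for $i\ge2$. Start from $X\sim f$, and call a set $S$ *correct* when the current $X_S$ has density $f_S$. Initially $C_d$ is correct. If $C_i$ is correct before step $i$, then $C_i\cup\{i\}$ is correct after it, because

$$f_{C_i}(x_{C_i})\,f(x_i|x_{C_i})=f_{C_i\cup\{i\}}(x_{C_i},x_i).$$

Its subset $C_{i-1}$ is then correct before step $i-1$. By induction, $C_1\cup\{1\}=\{1,\dots,d\}$ is correct at the end of the sweep, which is (b). The sweep has the positive transition density $\prod_r f(y_r|x_{B_r},y_{r+1},\dots,y_d)$, so Theorem 1 gives (c).

*Necessity.* Suppose that (a) fails. Choose $i$ and $j$ with $j\in B_i\setminus B_{i+1}$, and put $k=i+1$. Then $j<i<k$, step $i$ conditions on $x_j$ and $x_k$, and step $k$ does not condition on $x_j$. With $A=A_i$ and $p=\mu_i(A)$, take as the target

$$g(x)=1+u_j(x_j)\,u_k(x_k)\,\mathbf 1_A(x_i). \tag{1}$$

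This function is positive, and integrating out $x_j$ leaves the constant 1. Hence $g\in\mathcal P$, the target probability of $\{X_i\in A\}$ is $p$, and step $k$ draws $X_k$ from $\mu_k$ independently of the past.

Begin a sweep from any distribution, and let $T=u_j(X_j)u_k(X_k)$ be evaluated just after step $k$. By this independence, $\mathrm E\,T=0$. By (1), step $i$ puts $X_i$ in $A$ with probability

$$\frac{p(1+T)}{1+pT}=p+p(1-p)T-\frac{p^2(1-p)T^2}{1+pT}. \tag{2}$$

Since $0<|T|<1$ and $T$ has at most four possible values, the last fraction is at least a constant $\delta>0$. The remaining steps do not change $X_i$. Taking expectations in (2), we find that every sweep ends with

$$\Pr(X_i\in A)\le p-\delta .$$

So (b) and (c) both fail for $g$. □

The proof of stationarity did not use positivity, so nesting also preserves JPDs that have zeros.

The words "for every $f$" cannot be removed from Theorem 2. A product density is plainly preserved whatever the $B_i$ are. The next example shows that it does not help to require each conditional to depend on all of its predictors.

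**Example 2.** On $\{-1,1\}^3$, let the probabilities be $(1+x_1x_2x_3/2)/8$, and keep $B_2=\{1\}$, $B_3=\emptyset$. Start from the target. After step 3, $X_1$ and $X_3$ are independent and uniform. Step 2 draws the value $y$ with probability $(1+yX_1X_3/2)/2$, and averaging over $X_1$ gives $1/2$. Thus $(X_2,X_3)$ is uniform, as it is under the target, and step 1 restores the full JPD. The scan is correct for this target although the $B_i$ are not nested. □

## 3. Applications

The results of this section keep the assumptions of Section 2. They are not needed for Theorem 2.

### 3.1. Exceptional targets

Targets like that of Example 2 are rare.

**Corollary 1.** *Suppose that the $B_i$ are not nested, and let $g$ be given by (1). For every $f\in\mathcal P$, the density $f_t=(1-t)f+tg$ is stationary for the sweep based on $\mathcal M(f_t)$ for at most countably many $t\in(0,1)$. If all variables have finite ranges, the targets preserved by their own sweep form a Lebesgue null set in the probability simplex.*

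**Proof.** For $h\in\mathcal P$, let

$$\Delta(h)=\iint\{\mathbf 1_A(y_i)-\mathbf 1_A(x_i)\}\,h(x)\prod_{r=1}^d h(y_r|x_{B_r},y_{r+1},\dots,y_d)\,d\mu(x)\,d\mu(y).$$

This is the change in $\Pr(X_i\in A)$ over one sweep started from $h$. It vanishes if $h$ is stationary, while $\Delta(g)\le-\delta$.

For finite ranges, $\Delta$ is a rational function of the cell probabilities, with a positive denominator on the open simplex. It is not identically zero there, so its zero set is null.

In general, allow complex $t$ with $|t-1/2|\le1/2$, and define the conditionals of $f_t$ as ratios of marginals. On this disc $\operatorname{Re}\{t(1-\bar t)\}\ge0$, so

$$|(1-t)a+tb|\ge(|1-t|a+|t|b)/\sqrt2\qquad\text{for } a,b>0.$$

Consequently $|f_t(\cdot|\cdot)|\le\sqrt2\,\{f(\cdot|\cdot)+g(\cdot|\cdot)\}$ almost everywhere, and also $|f_t|\le f+g$. These bounds dominate the integrand by an integrable function that does not depend on $t$, as one sees by integrating out $y_1,\dots,y_d,x$ in turn. Hence $t\mapsto\Delta(f_t)$ is continuous on the disc and holomorphic inside it. It is nonzero at $t=1$, so its interior zeros are countable. □

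### 3.2. Arbitrary scan orders

Now let each $C_i$ be any subset of $\{1,\dots,d\}\setminus\{i\}$. The correct orders can be recognized by comparing consecutive steps. The inclusion below corresponds, as we recall it, to the permissible updating rule in later work of Kuo and Wang on iterative conditional replacement.

**Corollary 2.** *Let $\sigma$ be a permutation of $\{1,\dots,d\}$. The scan $x_{\sigma(1)}\to\cdots\to x_{\sigma(d)}$ preserves every $f\in\mathcal P$ if and only if its last step uses a full conditional and*

$$C_{\sigma(m+1)}\subseteq C_{\sigma(m)}\cup\{\sigma(m)\},\qquad m=1,\dots,d-1.$$

**Proof.** Relabel the variables so that the scan is $x_d\to\cdots\to x_1$. The stationarity argument in Theorem 2 used only the two stated conditions, so they suffice.

Conversely, suppose that every $f\in\mathcal P$ is preserved. If $k\notin C_i$ for some $k>i$, take $f=1+u_i(x_i)u_k(x_k)$. Step $i$ then draws from $\mu_i$ independently of the past, after $X_k$ has received its final value. The sweep ends with $X_i$ and $X_k$ independent, although they are dependent under $f$, a contradiction. Hence $C_i\supseteq\{i+1,\dots,d\}$ for all $i$. In particular the last step uses a full conditional, and Theorem 2 gives the inclusions. □

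## References

[1] J. Besag, Spatial interaction and the statistical analysis of lattice systems, J. R. Stat. Soc. Ser. B 36 (1974) 192–236.

[2] P. Forré, A direct route to Markov chain convergence via asymptotic equivalence with the target, arXiv:2608.03353 (2026).

[3] A. Gelman, T.P. Speed, Characterizing a joint probability distribution by conditionals, J. R. Stat. Soc. Ser. B 55 (1993) 185–188; corrigendum, 61 (1999) 483.

[4] D. Heckerman, D.M. Chickering, C. Meek, R. Rounthwaite, C. Kadie, Dependency networks for inference, collaborative filtering, and data visualization, J. Mach. Learn. Res. 1 (2000) 49–75.

[5] Z. Jin, J.P. Hobert, On the convergence rate of the "out-of-order" block Gibbs sampler, arXiv:2110.14611 (2021).

[6] K.-L. Kuo, Y.J. Wang, Simulating conditionally specified models, J. Multivariate Anal. 167 (2018) 171–180.

[7] L. Tierney, Markov chains for exploring posterior distributions, Ann. Statist. 22 (1994) 1701–1762.

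[8] D.A. van Dyk, X. Jiao, Metropolis–Hastings within partially collapsed Gibbs samplers, J. Comput. Graph. Statist. 24 (2015) 301–327; arXiv:1309.3217.

[9] D.A. van Dyk, T. Park, Partially collapsed Gibbs samplers: Theory and methods, J. Amer. Statist. Assoc. 103 (2008) 790–796.
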